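\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[2]{\langle #1 \,|\, #2 \rangle}

\title{$k$-Sign Consistency of Reshaped Hankel Matrices\\ via a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite real sequence can be arranged into Hankel matrices of many shapes. We ask how (strict) $k$-sign consistency, the property that all minors of order $k$ have one (strict) sign, depends on the shape. Grussler and Damm showed that it passes from the shape with exactly $k$ rows to all others. We prove that the shapes with at least $k$ rows and columns form a chain: if one of them is (strictly) $k$-sign consistent, then so is every shape that is closer to a square. For $k\ge2$, none of these implications can be reversed.

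The result of Grussler and Damm rests on writing the minors of one shape as nonnegative linear combinations of those of another. We show that for $k\ge3$ this is impossible for each of the new implications. Our proof uses instead a maximum principle, derived from quadratic relations between minors, together with a deformation by Pascal matrices. As an application, we show that for odd $k$ a circulant matrix of any size $T\ge k$ is (strictly) $k$-sign consistent if and only if its first $k$ rows are. The same holds for skew-circulant matrices and even $k$.
\end{abstract}

\section{Introduction}

The signs of the minors of a matrix govern how it acts on the number of sign changes of a vector. This principle is the basis of total positivity theory \cite{karlin,pinkus}. In its single-order form, it concerns matrices whose minors of order $k$ all have the same (strict) sign, which are called \emph{(strictly) $k$-sign consistent}. For a matrix with more than $k$ rows and columns, the strict property holds exactly when nonzero vectors with at most $k-1$ sign changes are mapped to vectors with at most $k-1$ sign changes, where zeros of the image may be counted with either sign \cite[Proposition~9]{GRT}.

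Hankel matrices are of particular interest here, since the $M\times N$ Hankel matrix of an impulse response maps $N$ past inputs of a linear time-invariant system to $M$ future outputs. It depends on $M+N-1$ samples, and the same samples fill a Hankel matrix of every other shape with the same value of $M+N$. Several properties do not depend on this choice, as long as there are at least $k$ rows and columns. The vanishing of all $k$-minors is one of them, by a lemma of Gruson and Peskine \cite{GP,conca}. The positivity of all minors of order \emph{up to} $k$ is another, because it is decided by consecutive minors \cite{karlin,FJS}. Sign consistency of the single order $k$ does depend on the shape. For a given matrix, the strict property can be tested with polynomially many minors \cite{pena,GRT}, but such tests do not compare different shapes. The only comparison that we know of is due to Grussler and Damm \cite{GD}. They expanded each $k$-minor, with Littlewood--Richardson coefficients, in the maximal minors of the shape with $k$ rows. It follows that (strict) $k$-sign consistency of this flattest shape is inherited by all others.

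In this work, we ask what a sign consistent Hankel matrix with \emph{more} than $k$ rows and columns says about the other shapes. The answer is that only its longer side matters. If a real Hankel matrix is (strictly) $k$-sign consistent, then so is every Hankel matrix with at least $k$ rows and columns that is built from a segment of its samples and whose longer side is no longer (Theorem~\ref{thm:main}). For $k\ge2$, the condition on the longer side cannot be relaxed (Example~\ref{ex:sine}). The theorem also settles the circulant case, which was left partly open in \cite{GD}. There, the first $k$ rows of a $T\times T$ circulant matrix were shown to decide non-strict $k$-sign consistency if $k$ is odd and $T\le 2k-1$, and the case $k=3$ with entries of one strict sign is treated in \cite{grussler}. We remove the upper bound on $T$, include the strict case, and obtain the counterpart for even $k$ (Theorem~\ref{thm:circ}).

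The new implications need a different kind of proof. If $k\ge3$ and the flatter matrix has more than $k$ rows and columns, then some minor of the squarer matrix is not a nonnegative linear combination of minors of the flatter one (Theorem~\ref{thm:linear}). We use a nonlinear argument. Its core is a maximum principle: if the submatrices obtained by deleting a first or last row or column are strictly sign consistent, then a sign consistent shape cannot have a vanishing minor while its two neighbouring shapes are sign consistent with the same sign. We then deform the sequence until all shapes are strictly sign consistent, and use the maximum principle to show that no intermediate shape can fail on the way back.

Section~\ref{sec:prelim} collects notation and the known results that we use. Section~\ref{sec:results} contains our theorems, their proofs and examples, and Section~\ref{sec:conclusion} concludes.

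\section{Preliminaries}\label{sec:prelim}

\subsection{Set Notations \& Sequences}
All sequences $g\in\R^{\Z}$ are real. For integers $a\le b$, we write $(a:b)=\{a,\dots,b\}$. A \emph{$k$-set} is a set $I$ of $k$ integers, always listed in increasing order. We denote the sum of its elements by $\Sigma I$ and put $I+1=\{i+1: i\in I\}$. For two $k$-sets, $J\le I$ is meant entrywise. Juxtaposition stands for adding elements to a set, so that $Sab=S\cup\{a,b\}$.

\subsection{Matrices}
Rows and columns are numbered from $0$, and a \emph{$k$-minor} is a minor of order $k$.

\subsubsection{Structured Matrices}
The $M\times N$ \emph{Hankel} and \emph{Toeplitz matrices} of $g$ are
\[
H^g(t,M,N):=(g_{t+i+j}),\qquad T^g(t,M,N):=(g_{t+i-j}),\qquad i\in(0:M-1),\ j\in(0:N-1).
\]
The \emph{sample range} of such a matrix is the set of indices of $g$ that occur in it. For $H^g(t,M,N)$, it is $(t:t+M+N-2)$. For sets $I,J$ of equal size, we abbreviate
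\[
[I|J]:=\det(g_{i+j})_{i\in I,\,j\in J}.
\]
Then $[I|J]=[J|I]$ and $[I+1|J]=[I|J+1]$. The two determinants in the last equation belong to the same matrix.

\subsubsection{Total Positivity}
\begin{defn}
Let $\sigma\in\{1,-1\}$. A matrix $X$ with at least $k$ rows and columns is \emph{(strictly) $k$-sign consistent with sign $\sigma$} if $\sigma$ times each $k$-minor of $X$ is nonnegative (positive).
\end{defn}

We need three classical identities, which hold for the minors of any matrix (see, e.g., \cite{karlin,pinkus}). The first is the three-term Pl\"ucker relation, the second is its special case in which one column is a unit vector, and the third is Sylvester's identity. Each is also used with rows and columns exchanged.

\begin{lem}\label{lem:identities}
Let $k\ge2$, let $I$ be a $k$-set and $S$ a $(k-2)$-set. For $a<b<c<e$ outside $S$,
\begin{equation}\label{eq:plucker}
[I|Sac]\,[I|Sbe]=[I|Sab]\,[I|Sce]+[I|Sae]\,[I|Sbc].
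\end{equation}
For $a<b<c$ outside $S$ and any $(k-1)$-set $I'\subset I$,
\begin{equation}\label{eq:fekete}
[I|Sac]\,[I'|Sb]=[I|Sab]\,[I'|Sc]+[I|Sbc]\,[I'|Sa].
\end{equation}
For $(k-1)$-sets $U,V$, with $a<b$ outside $U$ and $c<e$ outside $V$,
\begin{equation}\label{eq:sylvester}
[U|V]\,[Uab|Vce]=[Ua|Vc]\,[Ub|Ve]-[Ua|Ve]\,[Ub|Vc].
\end{equation}
\end{lem}

The next result is a consequence of the Gruson--Peskine lemma; see \cite[Lemme~2.3]{GP} and \cite[Corollary~2.2]{conca}.

\begin{prop}\label{prop:GP}
Let $M+N=M'+N'$ and $k\le\min\{M,N,M',N'\}$. If all $k$-minors of $H^g(t,M,N)$ vanish, then so do those of $H^g(t,M',N')$.
\end{prop}

\subsection{Enumerative Combinatorics}
The minors of Pascal's triangle count nonintersecting lattice paths, which gives the following \cite[Corollary~2]{GV}.

\begin{prop}\label{prop:GV}
For $k$-sets $I,J\subset\Z_{\ge0}$, the determinant $\beta_{I,J}:=\det\big(\binom{i}{j}\big)_{i\in I,\,j\in J}$ is positive if $J\le I$ and zero otherwise.
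\end{prop}

The remaining material is needed only for Theorem~\ref{thm:linear}. A \emph{partition} is a tuple of integers $\lambda_1\ge\dots\ge\lambda_k\ge0$, and we associate with it the $k$-set
\[
I_\lambda:=\{\lambda_k,\ \lambda_{k-1}+1,\ \dots,\ \lambda_1+k-1\}.
\]
In particular, $I_0=(0:k-1)$, and $I_\lambda\subset(0:M-1)$ means $\lambda_1\le M-k$. The Schur polynomials in $k$ variables satisfy $s_\lambda s_\mu=\sum_\nu c^\nu_{\lambda,\mu}s_\nu$, with the \emph{Littlewood--Richardson coefficients} $c^\nu_{\lambda,\mu}\in\Z_{\ge0}$ \cite{stanley}. We have $c^{\lambda+\mu}_{\lambda,\mu}=1$, and $c^\nu_{\lambda,\mu}>0$ implies that $\lambda+\mu$ dominates $\nu$. With the unit vectors $e_i$, we also have
\begin{equation}\label{eq:second}
\lambda_i>\lambda_{i+1}\ \text{ and }\ \mu_i>\mu_{i+1}\quad\Longrightarrow\quad c^{\,\lambda+\mu-e_i+e_{i+1}}_{\lambda,\mu}=1 .
\end{equation}
Indeed, the monomial with exponent $\lambda+\mu-e_i+e_{i+1}$ has coefficient $2$ in $s_\lambda s_\mu$ and coefficient $1$ in $s_{\lambda+\mu}$. No partition lies strictly between this exponent and $\lambda+\mu$ in dominance order.

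In our indexing, the formula of Grussler and Damm \cite[Theorem~2]{GD} reads as follows.

\begin{prop}\label{prop:GD}
For all partitions $\lambda,\mu$, it holds that $[I_\lambda|I_\mu]=\sum_\nu c^\nu_{\lambda,\mu}\,[I_0|I_\nu]$.
\end{prop}

\section{Main Results}\label{sec:results}
Proposition~\ref{prop:GD} compares the shape with $k$ rows to all other shapes. We now compare any two shapes.

\subsection{Reshaping of Hankel Matrices}

\begin{thm}\label{thm:main}
Let $g\in\R^\Z$, $A=H^g(t,M,N)$, $A'=H^g(t',M',N')$ and $1\le k\le\min\{M,N,M',N'\}$. Assume that the sample range of $A'$ is contained in that of $A$, and that
\[
\max\{M',N'\}\le\max\{M,N\}.
\]
If $A$ is (strictly) $k$-sign consistent with sign $\sigma$, then so is $A'$.
\end{thm}

\begin{rem}\label{rem:chain}
Fix $L\ge 2k$ and write $A_m:=H^g(t,m,L-m)$. By Theorem~\ref{thm:main}, (strict) $k$-sign consistency is passed along the chain
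\[
A_k\ \Longrightarrow\ A_{k+1}\ \Longrightarrow\ \cdots\ \Longrightarrow\ A_{\lfloor L/2\rfloor}.
\]
The implications that start at $A_k$ are those of \cite{GD}.
\end{rem}

For $k=2$, the chain has an elementary explanation.

\begin{example}\label{ex:two}
Let $k=2\le M\le N$. Each $2$-minor of a Hankel matrix with sample range $(0:M+N-2)$ has the form
\[
b(s,p,q):=g_sg_{s+p+q}-g_{s+p}g_{s+q},\qquad s\ge0,\quad 1\le p\le q,\quad s+p+q\le M+N-2.
\]
Suppose that $q\le N-1$. If $p\le M-1$, then $b(s,p,q)$ is a minor of $H^g(0,M,N)$. If $p\ge M$, then $q+1\le N-1$ and
\[
b(s,p,q)=b(s,p-1,q+1)+b(s+p-1,1,q-p+1).
\]
By induction on $p$, every $b(s,p,q)$ with $q\le N-1$ is a nonempty sum of $2$-minors of $H^g(0,M,N)$.
\end{example}

Theorem~\ref{thm:linear} will show that this argument does not extend to $k\ge3$. Its replacement is the following maximum principle.

\begin{lem}\label{lem:max}
Let $k\ge2$ and $M,N\ge k+1$. Assume that
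\begin{enumerate}[label=(\alph*)]
\item $H^g(t,M-1,N+1)$, $H^g(t,M,N)$ and $H^g(t,M+1,N-1)$ are $k$-sign consistent with sign $\sigma$;
\item $H^g(t',M-1,N)$ and $H^g(t',M,N-1)$ are strictly $k$-sign consistent with sign $\sigma$ for $t'\in\{t,t+1\}$.
\end{enumerate}
Then $H^g(t,M,N)$ is strictly $k$-sign consistent with sign $\sigma$.
\end{lem}

\begin{proof}
After shifting $g$, we may assume that $t=1$. For $k$-sets $I\subset(0:M-1)$ and $J\subset(0:N-1)$, let
\[
d(I,J):=\sigma[I|J+1]=\sigma[I+1|J].
\]
Up to the factor $\sigma$, these are the $k$-minors of $H^g(1,M,N)$. Hence $d(I,J)\ge0$ by (a), and (b) states that
\begin{equation}\label{eq:span}
d(I,J)>0\quad\text{unless}\quad \{0,M-1\}\subset I\ \text{ and }\ \{0,N-1\}\subset J.
\end{equation}
Suppose that $d$ has a zero. Among all zeros, choose $(I,J)$ such that $\Sigma I$ is minimal and, subject to this, $\Sigma J$ is minimal.

\medskip\noindent\emph{Step 1: Each of $I$ and $J$ consists of two blocks.}
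This is the familiar argument by which cyclically consecutive minors detect the boundary of the positive Grassmannian (cf.\ \cite{postnikov}). Suppose that there are $b<c<e$ in $(0:N-1)$ with $c\in J$ and $b,e\notin J$. By \eqref{eq:span}, $0\in J$, so $b>0$. Let $S=J\setminus\{0,c\}$ and $a=0$. Then \eqref{eq:plucker} gives
\[
0=d(I,Sab)\,d(I,Sce)+d(I,Sae)\,d(I,Sbc).
\]
All factors are nonnegative, and $d(I,Sce)>0$ because $0\notin Sce$. Thus $d(I,Sab)=0$, although $\Sigma(Sab)<\Sigma J$. This contradiction shows that $(0:N-1)\setminus J$ is an interval. The same argument applies to $I$, with $J$ kept fixed. Both intervals are nonempty, since $M,N>k$. Therefore,
\[
I=(0:r_2-1)\cup(r_3:M-1),\qquad J=(0:c_2-1)\cup(c_3:N-1),
\]
where $r_1:=0<r_2<r_3<r_4:=M$ and $c_1:=0<c_2<c_3<c_4:=N$. The $(k-2)$-sets
\[
R:=I\cap(I+1)\subset(1:M-1),\qquad C:=J\cap(J+1)\subset(1:N-1)
\]
satisfy
\[
I=Rr_1r_3,\qquad I+1=Rr_2r_4,\qquad J=Cc_1c_3,\qquad J+1=Cc_2c_4.
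\]

\medskip\noindent\emph{Step 2: Signs of the adjacent $k$-minors.}
For $i<j$ and $p<q$ in $(1:4)$, write $\m{ij}{pq}:=\sigma[Rr_ir_j|Cc_pc_q]$. The vanishing minor occurs twice among these numbers:
\begin{equation}\label{eq:zero}
\m{13}{24}=\m{24}{13}=d(I,J)=0 .
\end{equation}
The rows $(1:M-1)$ and columns $(0:N)$ of $(g_{i+j})$ form $H^g(1,M-1,N+1)$. Deleting column $N$ or column $0$ leaves a matrix from (b). Similarly, the rows $(0:M)$ and columns $(1:N-1)$ form $H^g(1,M+1,N-1)$, and deleting row $M$ or row $0$ leaves a matrix from (b). Consequently,
\begin{equation}\label{eq:signs}
\m{23}{14}\ge0,\qquad \m{14}{23}\ge0,\qquad\text{and}\qquad \m{23}{pq}>0,\quad \m{pq}{23}>0\quad\text{for }pq\ne14 .
\end{equation}
Moreover, $\m{12}{34}$ and $\m{34}{12}$ are values of $d$. The first one has the row set $Rr_1r_2$, whose sum is smaller than $\Sigma I$. Hence,
\begin{equation}\label{eq:signs2}
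\m{12}{34}>0,\qquad \m{34}{12}\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: Signs of two $(k-1)$-minors.}
Let $B=(g_{i+j+1})_{i\in I,\,j\in J}$ be the singular matrix under consideration. Denote by $w$, $v$ and $u$ its minors without the first row and first column, without the first row and last column, and without the last row and first column, respectively. Reading $B$ with rows $I$ and columns $J+1$ for $v$, and with rows $I+1$ and columns $J$ for $u$, we find
\[
v=[Rr_3|Cc_2],\qquad u=[Rr_2|Cc_3].
\]
Choose $b\in(0:N-1)\setminus J$, and let $a=0$, $c=N-1$, $S=J\setminus\{a,c\}$ and $I'=I\setminus\{0\}$. Applying \eqref{eq:fekete} to $H^g(1,M,N)$ yields
\[
0=d(I,Sab)\,w+d(I,Sbc)\,v .
\]
Both coefficients are positive by \eqref{eq:span}, so $v$ is a negative multiple of $w$. With rows and columns exchanged, the same argument shows that $u$ is a negative multiple of $w$. Thus,
\begin{equation}\label{eq:kappa}
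v=\kappa u\quad\text{for some }\kappa>0 .
\end{equation}

\medskip\noindent\emph{Step 4: The contradiction.}
Consider the $(k+1)$-minors
\[
W_1:=[Rr_1r_2r_3|Cc_2c_3c_4],\qquad W_2:=[Rr_2r_3r_4|Cc_1c_2c_3].
\]
Each contains both $u$ and $v$ as minors, so \eqref{eq:sylvester} applies in four ways. Taking \eqref{eq:zero} into account, we obtain
\begin{align*}
uW_1&=\m{12}{23}\m{23}{34}-\m{12}{34}\m{23}{23}, & vW_1&=\m{13}{23}\m{23}{24},\\
vW_2&=\m{23}{12}\m{34}{23}-\m{23}{23}\m{34}{12}, & uW_2&=\m{23}{13}\m{24}{23}.
\end{align*}
The two products on the right are positive by \eqref{eq:signs}. By \eqref{eq:kappa}, $uW_1$ and $vW_2$ are then positive as well. In view of \eqref{eq:signs2}, the equations on the left give
\[
0<uW_1<\m{12}{23}\m{23}{34},\qquad 0<vW_2\le\m{23}{12}\m{34}{23}.
\]
Since $(vW_1)(uW_2)=(uW_1)(vW_2)$, it follows that
\begin{equation}\label{eq:less}
\m{13}{23}\m{23}{24}\m{23}{13}\m{24}{23}<\m{12}{23}\m{23}{34}\m{23}{12}\m{34}{23}.
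\end{equation}
On the other hand, \eqref{eq:plucker} and \eqref{eq:signs} show that
\begin{align*}
\m{13}{23}\m{24}{23}&=\m{12}{23}\m{34}{23}+\m{14}{23}\m{23}{23}\ \ge\ \m{12}{23}\m{34}{23}>0,\\
\m{23}{13}\m{23}{24}&=\m{23}{12}\m{23}{34}+\m{23}{14}\m{23}{23}\ \ge\ \m{23}{12}\m{23}{34}>0.
\end{align*}
The product of these two inequalities contradicts \eqref{eq:less}. Hence $d$ has no zero.
\end{proof}

Lemma~\ref{lem:max} assumes the non-strict form of what we want to prove. This assumption will be supplied by continuity along the \emph{binomial transform}
\[
g^\tau_s:=\sum_{j=0}^s\binom{s}{j}\tau^{s-j}g_j,\qquad s\in\Z_{\ge0},\quad\tau\ge0,
\]
which satisfies $g^0_s=g_s$. It plays the role of the usual smoothing by totally positive matrices \cite{karlin}, and it preserves the Hankel structure of all shapes at once.

\begin{lem}\label{lem:flow}
Let $k\le\min\{M,N\}$.
\begin{enumerate}[label=\roman*.]
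\item If $H^g(0,M,N)$ is (strictly) $k$-sign consistent with sign $\sigma$, then so is $H^{g^\tau}(0,M,N)$ for all $\tau\ge0$.
\item If $\sigma[I_0|I_0]>0$, then $H^{g^\tau}(0,M,N)$ is strictly $k$-sign consistent with sign $\sigma$ for all large $\tau$.
\item If $H^g(0,M,N)$ is $k$-sign consistent with sign $\sigma$ and has a nonzero $k$-minor, then it is a limit of Hankel matrices that are strictly $k$-sign consistent with sign $\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\ell$ be the linear functional on polynomials with $\ell(x^s)=g_s$. Then $g^\tau_{i+j}=\ell\big((x+\tau)^i(x+\tau)^j\big)$, that is,
\[
H^{g^\tau}(0,M,N)=P_M\,H^g(0,M,N)\,P_N^{\mathsf T},
\]
where $P_n$ is the $n\times n$ lower triangular Pascal matrix with entries $\binom ij\tau^{i-j}$. By the Cauchy--Binet formula and Proposition~\ref{prop:GV}, the minor of $H^{g^\tau}(0,M,N)$ with rows $I$ and columns $J$ equals
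\begin{equation}\label{eq:CB}
\sum_{I'\le I,\ J'\le J}\beta_{I,I'}\,\beta_{J,J'}\;\tau^{\Sigma I-\Sigma I'+\Sigma J-\Sigma J'}\,[I'|J'].
\end{equation}
Here $I',J'\subset\Z_{\ge0}$, and all the factors $\beta$ are positive. The constant term in $\tau$ is $[I|J]$, which proves i. The highest power of $\tau$ occurs only for $I'=J'=I_0$, which proves ii.

For iii, apply the transform with $\tau>0$. If $I$ and $J$ are the last $k$ rows and columns, then every $k$-minor of $H^g(0,M,N)$ occurs in \eqref{eq:CB}. So the bottom right $k$-minor of the result is nonzero. Now reverse the order of the $M+N-1$ samples. This reverses both rows and columns, so it permutes the $k$-minors without changing their values, and the top left one becomes nonzero. Apply the transform once more. Since the top left minor occurs in every sum \eqref{eq:CB}, all $k$-minors now have the strict sign $\sigma$. Reversing the samples again gives a strictly $k$-sign consistent Hankel matrix that tends to $H^g(0,M,N)$ as $\tau\to0$.
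\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k=1$, it suffices to note that every entry of $A'$ is an entry of $A$. Let $k\ge2$. Since transposition exchanges the two sides of a Hankel matrix, we may assume that $M\le N$ and $M'\le N'$. We first prove the following claim, where $L=M+N$.
\begin{quote}
$(\ast)$\quad If $H^g(t,M,N)$ is (strictly) $k$-sign consistent with sign $\sigma$, then so is $H^g(t,m,L-m)$ for every $m\in(M:N)$.
\end{quote}

\emph{The strict case of $(\ast)$.} We use induction on $N-M$. For $N-M\le1$, the claim concerns only the matrix and its transpose. Let $N-M\ge2$, assume without loss of generality that $t=0$, and set
\[
A_m(\tau):=H^{g^\tau}(0,m,L-m),\qquad m\in(M:N).
\]
By Lemma~\ref{lem:flow}\,i, $A_M(\tau)$ and its transpose $A_N(\tau)$ are strictly $k$-sign consistent with sign $\sigma$ for all $\tau\ge0$. So are the submatrices $H^{g^\tau}(j,M,N-1)$, $j\in\{0,1\}$. By the induction hypothesis, the same is true of
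\[
H^{g^\tau}(j,m,L-1-m),\qquad j\in\{0,1\},\quad m\in(M:N-1).
\]
Thus $A_m(\tau)$ satisfies assumption (b) of Lemma~\ref{lem:max} whenever $M<m<N$ and $\tau\ge0$.

Let $Z$ be the set of all $\tau\ge0$ for which some $A_m(\tau)$ is not strictly $k$-sign consistent with sign $\sigma$. This set is closed. It is bounded by Lemma~\ref{lem:flow}\,ii, because $[I_0|I_0]$ is a minor of $A_M(0)$. Suppose that $Z$ is nonempty, and let $\tau_0=\max Z$. Letting $\tau$ decrease to $\tau_0$ shows that all $A_m(\tau_0)$ are $k$-sign consistent with sign $\sigma$. Lemma~\ref{lem:max} then shows that they are strictly so for $M<m<N$, and we already know this for $m\in\{M,N\}$. Hence $\tau_0\notin Z$, a contradiction. So $Z$ is empty, and $\tau=0$ gives the claim.

\emph{The non-strict case of $(\ast)$.} If all $k$-minors of $H^g(t,M,N)$ vanish, use Proposition~\ref{prop:GP}. Otherwise, approximate the matrix as in Lemma~\ref{lem:flow}\,iii, apply the strict case and pass to the limit.

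\emph{The general case.} Put $N'':=\min\{N,\,M'+N'-k\}$ and $M'':=M'+N'-N''$. Then
\[
k\le M''\le M'\le N'\le N''\le N,\qquad M''=\max\{M'+N'-N,\,k\}\le M .
\]
The matrix $A'':=H^g(t',M'',N'')$ has the same sample range as $A'$, so $0\le t'-t\le(M-M'')+(N-N'')$. It is therefore a submatrix of $A$. Applying $(\ast)$ to $A''$ with $m=M'$ completes the proof.
\end{proof}

By sampling, the non-strict statement carries over to continuous Hankel kernels.

\begin{cor}\label{cor:cont}
Let $f:[0,L]\to\R$ be continuous and $0<a\le a'\le L/2$. Assume that
\[
\sigma\det\big(f(x_i+y_j)\big)_{i,j=1}^k\ge0
\]
for all increasing $k$-tuples $x$ in $[0,a]$ and $y$ in $[0,L-a]$. Then the same inequality holds for all increasing $k$-tuples $x$ in $[0,a']$ and $y$ in $[0,L-a']$.
\end{cor}

\begin{proof}
Let $x$ and $y$ be tuples as in the conclusion. By continuity, we may assume that $x_k+y_k<L$. For small $h>0$, set $g_s=f(sh)$ and
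\[
M=\lfloor a/h\rfloor+1,\quad N=\lfloor (L-a)/h\rfloor+1,\quad M'=\lfloor x_k/h\rfloor+1,\quad N'=\lfloor y_k/h\rfloor+1 .
\]
Then $M'+N'\le M+N$ and $M',N'\le N$. By Theorem~\ref{thm:main}, $H^g(0,M',N')$ is $k$-sign consistent with sign $\sigma$. Its minor with rows $\lfloor x_i/h\rfloor$ and columns $\lfloor y_j/h\rfloor$ tends to the required determinant as $h\to0$.
\end{proof}

\subsection{Sharpness and Linear Certificates}
The condition on the longer side in Theorem~\ref{thm:main} is the best possible. To see this, we use the classical sine formula for the minors of the trigonometric moment curve (see, e.g., \cite{karp}).

\begin{example}\label{ex:sine}
Let $n\ge k\ge2$ and $\pi/n<\theta<\pi/(n-1)$. Define the real sequence
\[
g_s:=\sum_{j=1}^kz_j^s,\qquad z_j:=\exp\big(\sqrt{-1}\,(2j-k-1)\theta\big).
\]
Each $k\times k$ submatrix of $H^g(t,M,N)$ is a product of two Vandermonde-type matrices and $\operatorname{diag}(z_j^t)$. Since $z_1\cdots z_k=1$, the minor with rows $I$ and columns $J$ equals
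\[
(-4)^{k(k-1)/2}\,\Pi(I)\,\Pi(J),\qquad \Pi(I):=\prod_{i,i'\in I,\ i<i'}\sin\big((i'-i)\theta\big).
\]
We have $\Pi(I)>0$ for all $I\subset(0:n-1)$. In contrast, $\Pi\big((0:k-2)\cup\{n\}\big)<0$, since $\sin(n\theta)$ is its only factor that is not positive. So for $M,N\ge k$, the matrix $H^g(t,M,N)$ is strictly $k$-sign consistent if $\max\{M,N\}\le n$, and it is not $k$-sign consistent otherwise. In particular, no implication in Remark~\ref{rem:chain} can be reversed.
\end{example}

Next, we determine when a formula like that of Proposition~\ref{prop:GD} exists.

\begin{thm}\label{thm:linear}
Let $k\le M<M'\le N'<N$ and $M+N=M'+N'$, and regard the samples $g_s$ as indeterminates. Then the following are equivalent:
\begin{enumerate}
\item Every $k$-minor of $H^g(0,M',N')$ is a linear combination of $k$-minors of $H^g(0,M,N)$ with nonnegative real coefficients.
\item $k\le2$ or $M=k$.
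\end{enumerate}
\end{thm}

\begin{proof}
The first statement is trivial for $k=1$. It follows from Example~\ref{ex:two} for $k=2$, and from Proposition~\ref{prop:GD} for $M=k$. Now let $k\ge3$ and $M>k$, and put
\[
a_0=M-k,\qquad a=M'-k,\qquad b=N'-k,\qquad b_0=N-k .
\]
Then $0<a_0<a\le b<b_0$ and $a_0+b_0=a+b$.

Order the monomials lexicographically with $g_0>g_1>\cdots$. The leading monomial of $[I_0|I_\nu]$ is the product of its diagonal entries, and this product determines $\nu$. So the polynomials $[I_0|I_\nu]$ are linearly independent. By Proposition~\ref{prop:GD}, the minors $[I_\lambda|I_\mu]$ therefore satisfy exactly the same linear relations as the products $s_\lambda s_\mu$.

Take $\lambda=(a,0,\dots,0)$ and $\mu=(b,\dots,b,0)$, so that $[I_\lambda|I_\mu]$ is a minor of $H^g(0,M',N')$. By Pieri's rule,
\begin{equation}\label{eq:pieri}
s_\lambda s_\mu=\sum_{j=0}^a s_{(a+b-j,\,b,\,\dots,\,b,\,j)} .
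\end{equation}
Suppose that this is a combination, with positive coefficients, of products $s_\xi s_\eta$ with $\xi_1\le a_0$ and $\eta_1\le b_0$. Nothing can cancel, so each Schur polynomial in each of these products occurs in \eqref{eq:pieri}.

Choose a product $s_\xi s_\eta$ that contains $s_{\lambda+\mu}$. Then $\xi+\eta$ dominates $\lambda+\mu$ and occurs in \eqref{eq:pieri}, which forces
\[
\xi+\eta=(a+b,b,\dots,b,0).
\]
It follows that $\xi_1=a_0$, $\eta_1=b_0$ and $\xi_k=\eta_k=0$. Both $\xi$ and $\eta$ are weakly decreasing and their sum is constant on $(2:k-1)$, so each of them is constant there. Since $\xi_1>\xi_k$, we have $\xi_i>\xi_{i+1}$ for some $i\in\{1,k-1\}$. For this $i$, we also have $\eta_i>\eta_{i+1}$, because
\[
\eta_1=b_0>b\ge\eta_2,\qquad \eta_{k-1}\ge b-a_0>0=\eta_k .
\]
By \eqref{eq:second}, the partition $\xi+\eta-e_i+e_{i+1}$ occurs in $s_\xi s_\eta$. As $k\ge3$, one of its parts with index in $(2:k-1)$ differs from $b$. It thus does not occur in \eqref{eq:pieri}, a contradiction.
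\end{proof}

One might also try to explain Theorem~\ref{thm:main} by appending samples to $A$ until it contains $A'$ as a submatrix. This is not always possible within the sign consistent matrices.

\begin{example}
Let $k=3$ and
\[
H^g(0,3,5)=\begin{bmatrix}10&3&1&1&2\\ 3&1&1&2&1\\ 1&1&2&1&-2\end{bmatrix}.
\]
In lexicographic order, its $3$-minors are $-3,-11,-5,-26,-23,-41,-7,-7,-14,-7$. So this matrix is strictly $3$-sign consistent, and therefore so is $H^g(0,4,4)$. Both are leading blocks of $H^g(0,4,5)$, which involves the one new sample $g_7$ and has the minors
\[
[\{1,2,3\}|\{0,1,4\}]=11+2g_7,\qquad [\{1,2,3\}|\{2,3,4\}]=-13-3g_7 .
\]
No value of $g_7$ makes both of them nonpositive.
\end{example}

\subsection{Toeplitz and Circulant Matrices}
Listing the columns of $T^g(t,M,N)$ backwards gives $H^g(t-N+1,M,N)$ and multiplies all $k$-minors by $(-1)^{k(k-1)/2}$. Hence Theorem~\ref{thm:main} holds verbatim for Toeplitz matrices.

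In general, it is not enough to test every block of $k$ consecutive rows. For instance, if $(g_0,\dots,g_4)=(-3,1,2,1,-3)$, then all $2$-minors of $H^g(0,3,3)$ with consecutive rows are negative, whereas $g_0g_4-g_2^2=5$. Under a periodicity assumption, however, one such block suffices.

\begin{thm}\label{thm:circ}
Let $1\le k\le T$ and $c>0$, and let $g\in\R^\Z$ satisfy $g_{s+T}=(-1)^{k-1}c\,g_s$ for all $s\in\Z$. Then the following are equivalent:
\begin{enumerate}
\item $T^g(0,T,T)$ is (strictly) $k$-sign consistent.
\item Its first $k$ rows $T^g(0,k,T)$ form a (strictly) $k$-sign consistent matrix.
\end{enumerate}
In particular, this applies to all circulant matrices if $k$ is odd, and to all skew-circulant matrices if $k$ is even.
\end{thm}

\begin{proof}
Only the second statement implying the first needs a proof, and the case $k=1$ is clear. Let $k\ge2$. We reverse the columns and work with Hankel matrices.

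For $m\ge k$, the last column of $H^g(t,m,T+1)$ is $(-1)^{k-1}c$ times the first. A $k$-minor that uses both columns vanishes. A $k$-minor that uses the last but not the first equals $c$ times the minor that uses the first in its place, since reordering the columns contributes a second factor $(-1)^{k-1}$. This has two consequences:
\begin{enumerate}[label=(\roman*)]
\item The (strict) $k$-sign consistency of $H^g(t,m,T)$ with sign $\sigma$ does not depend on $t$.
\item If $H^g(t,m,T)$ is $k$-sign consistent with sign $\sigma$, then so is $H^g(t,m,T+1)$.
\end{enumerate}
We show by induction on $m\in(k:T)$ that $H^g(t,m,T)$ is (strictly) $k$-sign consistent with one sign $\sigma$ for all $t$. For $m=k$, this is the assumption combined with (i).

Suppose that it holds for some $m<T$. By (ii) and Theorem~\ref{thm:main}, the three matrices
\[
H^g(t,m,T+1),\qquad H^g(t,m+1,T),\qquad H^g(t,m+2,T-1)
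\]
are $k$-sign consistent with sign $\sigma$. This is the induction step in the non-strict case. In the strict case, Theorem~\ref{thm:main} applied to $H^g(t',m,T)$ shows in addition that $H^g(t',m+1,T-1)$ is strictly $k$-sign consistent with sign $\sigma$ for all $t'$. Both assumptions of Lemma~\ref{lem:max} thus hold with $(M,N)=(m+1,T)$, and $H^g(t,m+1,T)$ is strictly $k$-sign consistent with sign $\sigma$.
\end{proof}

\begin{rem}
Strict $k$-sign consistency of a $k\times T$ matrix is decided by $k(T-k)+1$ of its maximal minors \cite{pena}, \cite[Proposition~7]{GRT}. In the setting of Theorem~\ref{thm:circ}, these minors therefore decide it for the whole $T\times T$ matrix. Another approach to Theorem~\ref{thm:circ} would be to reduce the column indices in Proposition~\ref{prop:GD} modulo $T$, which leads to the rim hook rule for quantum Littlewood--Richardson coefficients \cite{BCF}. The proof above does not rely on the nonnegativity of these coefficients.
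\end{rem}

\section{Conclusion}\label{sec:conclusion}
We have determined how (strict) $k$-sign consistency of a real Hankel or Toeplitz matrix depends on its shape. For fixed samples and at least $k$ rows and columns, the property is preserved whenever the longer side does not grow, and for $k\ge2$ it can be lost whenever that side grows. The certificate of \cite{GD} is the strongest condition in this chain. For $k\ge3$, it is also the only one whose consequences for squarer shapes can be written as nonnegative linear relations between minors.

Combined with periodicity, the chain reduces (strict) $k$-sign consistency of circulant matrices ($k$ odd) and skew-circulant matrices ($k$ even) of every size to their first $k$ rows. Our proof of Theorem~\ref{thm:main} proceeds by contradiction. It would be interesting to know whether the minors of a squarer shape are subtraction-free \emph{rational} expressions in those of a flatter one.

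\end{document}
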